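# Surveillance-Evasion Among Obstacles: The Critical Speed of a Flying Pursuer

Claude

*Autonomous unpublished manuscript*

## Abstract

The prying pedestrian surveillance-evasion game is studied when the turn-limited evader must avoid obstacles, while the agile pursuer flies and sees over them. For every obstacle field, the largest speed $v_*$ that the evader can sustain over long distances is critical. A pursuer with speed $v_p>v_*$ can keep the evader within some finite range forever, and no finite team with speed $v_p<v_*$ can. In a periodic field with no free straight line, $v_*$ is below the evader's speed.

Suppose that no route gains more than a fixed distance on motion at speed $v_*$, as holds in uniformly connected periodic fields. Then pure pursuit needs range $O(1/(v_p-v_*))$ above the critical speed. With range $\rho$, it maintains surveillance for time $\Omega(\rho^2)$ at the critical speed and at least $\rho/(v_*-v_p)-O(\log\rho)$ below it. We construct one field, made of lanes of zero width, in which no strategy improves any of these three orders, even with the map and exact measurements. If the route is announced in advance, range $O(1/\sqrt{v_p-v_*})$ suffices.

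## 1 Introduction

A camera drone is often slower than the car it is asked to follow. It may still keep up, because the car has to go around buildings and the drone does not. Classical surveillance-evasion games cannot describe this effect, since they are played in an empty plane.

Dobbie [6] and Lewin and Breakwell [9] studied a turn-limited pursuer watching an agile evader, and Greenfeld [7] studied two identical cars. Braun, Molloy and Shames [1] introduced the prying pedestrian game, with an agile pursuer and a turn-limited evader, as a model of a drone watching a car. Their game of kind is decided by the two speeds, since a faster evader escapes by driving straight. They observed numerically that pure pursuit can fall well short of optimal play, and they proposed multiple pursuers and obstacles as the next steps. Work on two pursuers has since appeared [2, 12], but we know of none on obstacles in this game. Games in which obstacles block the line of sight form a separate subject, with numerical methods given in [10, 13].

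The closest results concern tracking with sensing errors. Rote [11] showed that if the pursuer sees an equally fast evader only up to a bounded error, their distance can be driven up like $t^{1/3}$, although it can be kept bounded for polyhedral speed constraints. Klein and Suri [8] treated errors proportional to the distance, and obstacles that constrain both players. We borrow from these works the device of letting the evader choose between two mirror-image continuations. There, the sensing error hides the choice. Here the pursuer sees every choice at once.

The main contribution of this paper is to bound the game, for arbitrary obstacles, in terms of a function of the evader's motion alone, and to show that the resulting laws have the best possible order. Let $v_*$ be the evader's sustained speed, and let $D$ be the most that any part of a route gains on straight motion at speed $v_*$. We prove the following for players that start together.

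1. **Critical speed (Theorem 1).** In every field, some finite range suffices if $v_p>v_*$. None suffices if $v_p<v_*$, even for a finite team.
2. **Range and escape time (Theorems 1 and 2).** If $D<\infty$, pure pursuit needs range at most $v_pD/(v_p-v_*)$ when $v_p>v_*$, and it survives for time $\Omega(\rho^2)$ when $v_p=v_*$. In uniformly connected periodic fields with $v_p<v_*$, the value of the game of degree is $\rho/(v_*-v_p)+O(\log\rho)$.
3. **Sharpness (Theorem 3).** In one field with $D<\infty$, the range bound is optimal as $v_p\downarrow v_*$ up to a factor tending to at most $17$. In the same field the critical escape time is $\Theta(\rho^2)$ and the logarithmic term is present. Thus the evader can escape from every range although no route ever gains more than $D$ on a pursuer flying straight.
4. **Cost of not knowing the route (Proposition 2).** If $D<\infty$ and the route is announced, range $O((v_p-v_*)^{-1/2})$ suffices.

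For a given field and a given finite range, these results provide bounds and not an exact value.

Section 2 formulates the problem, and Section 3 treats the games of kind and degree. Section 4 constructs the extremal field. Section 5 discusses examples, periodic road networks and announced routes, and Section 6 concludes. The Appendix shows that the range bound also has the right order over periodic polygonal fields with streets of positive width.

*Notation:* The Euclidean norm is $|\cdot|$, a dot denotes a time derivative, and $\log$ is the natural logarithm. A set is *periodic* if it is invariant under a lattice of translations of rank two.

## 2 Problem Formulation

Let $F\subset\mathbb R^2$ be a closed set, called the *field*, whose complement consists of the obstacles. As in [1], the evader's pose $(\xi_e,\theta_e)$ satisfies

$$\dot\xi_e=v_e\begin{bmatrix}\sin\theta_e\\ \cos\theta_e\end{bmatrix},\qquad \dot\theta_e=\omega_eu_e,\qquad u_e(t)\in[-1,1],\tag{1}$$

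with $v_e,\omega_e>0$. A *drive* is a solution of (1) that stays in $F$. A *route* is a drive on $[0,\infty)$ from a given initial pose $q_0$. We assume that a route exists.

The pursuer's path $\xi_p$ is any path in $\mathbb R^2$ with speed at most $v_p$, where $v_p>0$, and with $\xi_p(0)=\xi_e(0)$. Write $r=|\xi_e-\xi_p|$. For a surveillance range $\rho$, the escape time is $\inf\{t: r(t)>\rho\}$.

A *strategy* assigns a pursuer path to each route and is nonanticipative: routes that agree on $[0,t]$ receive paths that agree on $[0,t]$. Strategies may depend on $F$.

**Problem 1 (Games of Kind and Degree).** Find the *critical range* $\rho^*(v_p)$, the infimum of those $\rho$ for which some strategy keeps $r\le\rho$ forever on every route. Find the *value* $V(\rho,v_p)$, the supremum over strategies of the infimum over routes of the escape time. ◁

**Remark 1.** Translating the pursuer's path shows that an initial separation $r_0$ changes $\rho^*$ by at most $r_0$. For $\rho>r_0$, it places the value between $V(\rho-r_0,v_p)$ and $V(\rho+r_0,v_p)$. ⋄

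### 2.1 Sustained Speed and Gain

A *window* is the restriction of a route to an interval $[s,s+t]$, and its *displacement* is $|\xi_e(s+t)-\xi_e(s)|$. Let $\Delta(t)$ be the supremum of the displacements of windows of duration $t$. This function is subadditive and satisfies $0\le\Delta(t)\le v_et$. By Fekete's lemma, the *sustained speed*

$$v_*=\lim_{t\to\infty}\frac{\Delta(t)}t=\inf_{t>0}\frac{\Delta(t)}t\tag{2}$$

exists. The *gain* of the evader on a speed $v\ge0$ is

$$G(v)=\sup_{t\ge0}\big(\Delta(t)-vt\big).\tag{3}$$

It is finite for $v>v_*$ and infinite for $v<v_*$. Neither (2) nor (3) involves the pursuer.

## 3 Games of Kind and Degree

### 3.1 Preparatory Result on Pure Pursuit

Put $z=\xi_e-\xi_p$. *Pure pursuit* is the law $\dot\xi_p=v_pz/|z|$. To include $z=0$, we read it as $\dot z\in\dot\xi_e-v_p\,\partial|z|$, where $\partial$ is the subdifferential. This maximal monotone inclusion has a unique solution [3], so it defines a strategy. Whenever $z\neq 0$, it uses only the bearing of the evader.

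**Lemma 1 (Comparison Equation).** Let $v\ge0$ and $D>0$ satisfy $G(v)\le D$. Under pure pursuit, every route satisfies $r(t)\le R(t)$ for all $t\ge0$, where

$$\dot R=v-v_p+\frac{v_pD}{R},\qquad R(0)=D.\tag{4}$$

*Proof:* Suppose that $z\ne0$ on $[t_0,t_1]$. For $t_0\le s\le t\le t_1$, put

$$w(s,t)=\exp\Big(-\int_s^t\frac{v_p}{r(\sigma)}\,\mathrm d\sigma\Big).$$

Since $\dot z=\dot\xi_e-(v_p/r)z$, variation of constants and integration by parts give

$$z(t)=w(t_0,t)\big[z(t_0)+\xi_e(t)-\xi_e(t_0)\big]+\int_{t_0}^t\big(\xi_e(t)-\xi_e(s)\big)\,\partial_sw(s,t)\,\mathrm ds.$$

The weights $w(t_0,t)$ and $\partial_sw\,\mathrm ds$ are nonnegative and have total mass one. Bound $|\xi_e(t)-\xi_e(s)|$ by $v(t-s)+D$ and integrate by parts again. This yields

$$r(t)\le D+y(t),\qquad y(t)=w(t_0,t)\,r(t_0)+v\int_{t_0}^tw(s,t)\,\mathrm ds\ge0.$$

Consequently,

$$\dot y=v-\frac{v_p}{r}\,y\le v-\frac{v_py}{D+y}=v-v_p+\frac{v_pD}{D+y}.$$

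Hence $r(t_1)$ is bounded by the solution of the differential equation in (4) that equals $D+r(t_0)$ at time $t_0$.

Now let $t_0$ decrease to the last zero of $z$ before $t_1$. The initial value tends to $D$. We have $R\ge D$ throughout, because the right-hand side of (4) is nonnegative at $R=D$. Solutions of a scalar equation preserve order, so $r(t_1)\le R(t_1)$. ∎

### 3.2 Game of Kind

**Theorem 1 (Critical Speed).** The following hold for every field and initial pose.

(a) Let $v_p<v_*$. For every $\rho$ and every integer $N\geq1$, there is a route that is at some time farther than $\rho$ from all of $N$ pursuers of speed $v_p$, wherever they start and however they move.

(b) Let $v_p>v_*$. Then $\rho^*(v_p)<\infty$, and

$$\tfrac12G(v_p)\le\rho^*(v_p)\le\frac{v_p\,G(v)}{v_p-v}\qquad\text{for all }v\in[v_*,v_p).\tag{5}$$

Pure pursuit achieves the upper bound.

(c) If $F$ is periodic and contains no straight line, then $v_*<v_e$.

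*Proof:* (a) By (2), some window of some duration $t$ has displacement greater than $v_pt+2N\rho$. Let $I_i$ be the closed set of times in this window at which pursuer $i$ is within $\rho$ of the evader. Suppose that these sets cover the window.

Let $s_0$ be the first time in the window. If $s_j$ is not its last time, some $I_i$ contains both $s_j$ and later times, because the cover is finite and closed. Put $s_{j+1}=\max I_i$. No pursuer is used twice, so the window splits into at most $N$ pieces. Each has displacement at most $v_p(s_{j+1}-s_j)+2\rho$. Summing gives a contradiction.

(b) If $r\le\rho$ at both ends of a window of duration $t$, its displacement is at most $v_pt+2\rho$. This gives the lower bound. For $D>G(v)$, the solution of (4) stays at or below the equilibrium $v_pD/(v_p-v)$. Letting $D\downarrow G(v)$ gives the upper bound, which is finite when $v>v_*$.

(c) If $v_*=v_e$, then $\Delta(t)=v_et$ for all $t$. For each $n$, take a window of duration $2n$ and displacement at least $2nv_e-1/n$. Shift its time interval to $[-n,n]$, and translate its position at time zero into a fixed lattice cell. By the Arzelà–Ascoli theorem, a subsequence converges to a path $\gamma:\mathbb R\to F$ with $|\gamma(t)-\gamma(s)|=v_e|t-s|$. This is a straight line. ∎

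Parts (b) and (c) show that, in every periodic field without a free line, a pursuer slower than the evader can win with a large enough range.

### 3.3 Game of Degree

**Definition 1.** A periodic field is *uniformly connected*, with constant $H>0$, if every pose $q$ visited by a route satisfies two conditions. Some drive of duration at most $H$ leads from a lattice translate of $q_0$ to $q$, and another leads from $q$ to a lattice translate of $q_0$.

**Theorem 2 (Escape Time).** Suppose that $G(v_*)\le D$ and $\rho\ge D>0$.

(a) If $v_p=v_*$, pure pursuit guarantees
$$V(\rho,v_p)\ge\frac{\rho^2-D^2}{2v_*D}.$$

(b) If $v_p<v_*$, pure pursuit guarantees
$$V(\rho,v_p)\ge\frac{\rho-D}{v_*-v_p}-\frac{v_pD}{(v_*-v_p)^2}\log\frac\rho D.$$

(c) Every uniformly connected periodic field satisfies $G(v_*)\le4v_eH$. In such a field, for $v_p<v_*$,
$$V(\rho,v_p)\le\frac{\rho+2v_eH}{v_*-v_p}.$$
Hence $V(\rho,v_p)=\rho/(v_*-v_p)+O(\log\rho)$ as $\rho\to\infty$.

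*Proof:* Apply Lemma 1 with $v=v_*$. In case (a), $R(t)^2=D^2+2v_*Dt$. In case (b), put $a=v_*-v_p$. Then $R$ reaches $\rho$ at time

$$\int_D^\rho\frac{R\,\mathrm dR}{aR+v_pD}=\frac{\rho-D}a-\frac{v_pD}{a^2}\log\frac{a\rho+v_pD}{v_*D},$$

and the argument of the logarithm is at most $\rho/D$.

For (c), take a window of duration $t>0$ and displacement $d$. Attach the drives of Definition 1 to its ends. The result joins two translates of $q_0$, lasts at most $t+2H$, and has displacement at least $d-2v_eH$. Translating and repeating it gives a route. Therefore $d-2v_eH\le v_*(t+2H)$, and so $G(v_*)\le4v_eH$.

Finally, let $t>(\rho+(v_e+v_p)H)/a$. By (2), some window of duration $t$ has displacement greater than $v_pt+\rho+(v_e+v_p)H$. The evader can begin a translate of this window at a time $h\le H$. Then $r(t+h)>\rho$ against every pursuer path. Letting $t$ decrease to its lower limit gives $V\le(\rho+(v_e+v_*)H)/a$. ∎

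**Remark 2.** Lemma 1 and parts (a) and (b) of Theorems 1 and 2 use only that routes are $v_e$-Lipschitz. They hold for any vehicle model with bounded speed, in any dimension. ⋄

## 4 A Field in Which the Bounds Are Attained

Pure pursuit ignores the map, so the term $v_pD/R$ in (4) might seem avoidable. We show that in general it is not. Throughout this section, choose units in which the turning radius $v_e/\omega_e$ is $1$ and $v_e=8$.

We first describe two maneuvers for a fictitious point $X$, and then build a field in which the evader can shadow these maneuvers and nothing else. We say that $X$ has *gain at most $g$* if

$$|X(t)-X(s)|\le t-s+g\qquad\text{for all }s\le t.$$

Gains at most add under concatenation.

### 4.1 Maneuver Near the Critical Speed

For an integer $M\ge1$, put

$$\delta=\frac1M,\qquad \eta_M=\frac1{\cos(\delta/2)}-1\sim\frac1{8M^2},\qquad \tau=\frac{1000}{\eta_M}.$$

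An *$M$-swerve* consists of $n=10M^2$ straight legs, each of duration $\tau$ and speed $1+\eta_M\le2$. The direction $u_k$ of leg $k$ is obtained by rotating $u_{k-1}$ through $\pm\delta$, where $u_0=[1,0]^\top$. Its total duration is $L_M=n\tau=\Theta(M^4)$.

**Lemma 2.** Every $M$-swerve has gain at most $1000$. If $v_p\le1+\eta_M/2$, each sign can be chosen from the pursuer's position at the start of its leg so that $|X-\xi_p|\ge980M^2$ at the start or the end of the swerve.

*Proof:* The midpoints of consecutive legs are $(1+\eta_M)\tau\cos(\delta/2)=\tau$ apart. Thus nothing is gained between two midpoints.

Let $m$ be the time of a midpoint. On each half-leg, the function $s\mapsto|X(s)-X(m)|-|s-m|$ is convex. It equals $0$ at $m$ and at the neighboring midpoints, and it equals $\eta_M\tau/2=500$ at the two ends of the leg containing $m$. An interval that contains a midpoint therefore gains at most $500$ before its first midpoint and at most $500$ after its last. Any other interval has duration at most $\tau$ and gains at most $\eta_M\tau=1000$.

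Let $z_k$ be $X-\xi_p$ after $k$ legs, and put $\Phi_k=u_k^\top z_k$. The two choices of $u_{k+1}$ have mean $u_k\cos\delta$, so one of them satisfies $u_{k+1}^\top z_k\ge\Phi_k\cos\delta$. With this choice,

$$\Phi_{k+1}\ge\Phi_k\cos\delta+(1+\eta_M-v_p)\tau\ge\Phi_k\cos\delta+500.$$

Put $q=\cos^n\delta\le e^{-n\delta^2/2}=e^{-5}$. Since $500/(1-\cos\delta)\ge1000M^2$, we obtain $\Phi_n\ge q\Phi_0+1000(1-q)M^2$. Hence

$$\max\{|z_0|,|z_n|\}\ge1000\,\frac{1-q}{1+q}\,M^2\ge980M^2.\qquad∎$$

### 4.2 Maneuver Below the Critical Speed

Put $t_k=4^k$ and $\delta_k=2^{-k-1}$. Let $\varphi_0=0$, $\varphi_k=\varphi_{k-1}\pm\delta_k$, and $u_k=[\cos\varphi_k,\sin\varphi_k]^\top$. A *fan* is the path with $X(0)=0$ and $X(t_k)=t_ku_k$ for $k\ge0$, interpolated linearly.

**Lemma 3.** Every fan has gain at most $1/2$, speed at most $2$, and first coordinate at least $t/2$. If $\xi_p(0)=0$, the sign in $\varphi_{k+1}$ can be chosen from $\xi_p(t_k)$ so that

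$$|X(t)-\xi_p(t)|\ge(1-v_p)t+\frac{v_p}{96}\log_4t-1\qquad\text{for all }t\ge1.\tag{6}$$

*Proof:* For $j<k$ we have $|\varphi_k-\varphi_j|\le2^{-j-1}$. The cosine rule gives

$$|X(t_k)-X(t_j)|\le t_k-t_j+\frac{t_jt_k(\varphi_k-\varphi_j)^2}{2(t_k-t_j)}\le t_k-t_j+\frac16.$$

Part of a leg also gains at most $1/6$. The claims on gain and speed follow, and the coordinate bound follows from $|\varphi_k|\le1/2$.

At time $t_k$, choose the sign for which $u_{k+1}^\top\xi_p(t_k)\le\cos\delta_{k+1}\,u_k^\top\xi_p(t_k)$. The functions $b_k(t)=v_pt-u_k^\top\xi_p(t)$ are nonnegative and nondecreasing. Since $(1-\cos\delta_{k+1})t_k\ge\delta_{k+1}^2t_k/3=1/48$, our choice gives

$$b_{k+1}(t_k)\ge b_k(t_k)\cos\delta_{k+1}+\frac{v_p}{48}.$$

As $\prod_{k\geq1}\cos\delta_k\ge1/2$, it follows that $b_k(t)\ge kv_p/96$ for $k\geq 1$ and $t\ge t_{k-1}$. For $t\in[t_{k-1},t_k]$ we also have $u_k^\top X(t)\ge t-t_{k-1}\delta_k^2/2\ge t-1$ and $k\ge\log_4t$. Projecting $X-\xi_p$ on $u_k$ proves (6). ∎

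### 4.3 Realization by Obstacles

Different maneuvers can cross each other, and crossings could offer shortcuts. The turn limit prevents this: a car confined to lanes can change lanes only where they are tangent.

**Lemma 4 (Realization).** Let $\mathcal P$ be a nonempty family of $2$-Lipschitz paths $X:[0,\infty)\to\mathbb R^2$, called *plans*, with $X(0)=0$ and $|X(t)|\ge t/4$. Suppose that, for every $t$, the plans have only finitely many distinct restrictions to $[0,t]$. Then there are a field $F$, which is a locally finite union of circular arcs, and an initial pose at the origin such that:

(i) for every route and every $t$, some plan satisfies $|\xi_e-X|\le9$ on $[0,t]$;

(ii) there is a nonanticipative map from plans to routes with $|\xi_e-X|\le9$ at all times.

*Proof:* We construct a rooted tree of oriented unit circles, one generation at a time. Each circle $C$ has a center $c$, an entry point, an entry time $t_C$, and a nonempty set of plans $\mathcal P_C$. The root passes through the origin, which is its entry point. It has entry time $0$ and carries all plans. The initial pose is tangent to it, in its orientation.

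Partition $\mathcal P_C$ by restriction to $[0,t_C]$. Each of the finitely many classes becomes $\mathcal P_{C'}$ for a child $C'$. Let $p=X(t_C)$ be the common position of this class. The child has the orientation opposite to that of $C$, center $c'=c+2u$ and entry point $c+u$, for a unit vector $u$. Let $\alpha\in[0,2\pi)$ be the angle traveled on $C$ from its entry point to $c+u$, and put $t_{C'}=t_C+\alpha/8$. We choose $u$ so that:

- its angle with $p-c$ is at most $1/5$, if $p\ne c$;
- $\alpha\ge1/10$;
- $|c'-c''|\notin\{0,2\}$ for the center $c''$ of every earlier circle other than $C$.

The first two conditions leave infinitely many choices. The third excludes only finitely many, since $c''\ne c$ by induction. As a result, all circles are distinct, and two are tangent only if one is a child of the other.

We claim that

$$|c-X(t_C)|\le6\qquad\text{for all }X\in\mathcal P_C.\tag{7}$$

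This holds at the root. Between $t_C$ and $t_{C'}$, a plan moves at most $\pi/2$. Put $b=|c-p|$. If $b<2$, then $|c'-p|\le4$. If $b\ge2$, then

$$|c'-p|^2\le b^2-4b\cos\tfrac15+4\le(b-\pi/2)^2.$$

In both cases (7) passes to $C'$.

Let $A_C$ be the closed arc of $C$ from its entry point to the last entry point of a child, and let $F=\bigcup_CA_C$. Generations are finite, and entry times grow by at least $1/80$ per generation. Also $|c|\ge t_C/4-6$ by (7). The union is therefore locally finite, and $F$ is closed.

Every infinite descending chain of circles from the root defines a route that enters each of its circles $C$ at time $t_C$. There are no other routes. Indeed, near any of its points, $F$ consists of finitely many half-arcs that meet only at that point. A route has a continuous, nonzero velocity, so it must leave the point along a half-arc with its current heading. Once it is past the entry point of $A_C$, it can therefore only continue along $A_C$ or pass to a child at that child's entry point.

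While a route travels from the entry point of $C$ to that of $C'$, it is within $1+6+\pi/2<9$ of every plan in $\mathcal P_C$. The sets $\mathcal P_C$ are nested along a chain, which proves (i). Each plan determines one chain, and the child selected at $C$ depends only on the plan on $[0,t_C]$. This proves (ii). ∎

### 4.4 Sharpness of the Three Laws

**Theorem 3.** For all $v_e,\omega_e>0$, there are a field, consisting of circular lanes of zero width, and an initial pose with $v_*=v_e/8$ and $D=G(v_*)\in(0,\infty)$, such that the following hold.

(a) For all $v_p>v_*$ sufficiently close to $v_*$,
$$\frac1{17}\,\frac{v_*D}{v_p-v_*}\le\rho^*(v_p)\le\frac{v_pD}{v_p-v_*}.$$

(b) $V(\rho,v_*)=\Theta(\rho^2)$ as $\rho\to\infty$. In particular, $\rho^*(v_*)=\infty$.

(c) For each fixed $v_p\in(0,v_*)$, as $\rho\to\infty$,
$$V(\rho,v_p)=\frac\rho{v_*-v_p}-\Theta(\log\rho).$$

*Proof:* In the units of this section, take as plans:

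- the straight path $X(t)=[t,0]^\top$;
- all fans;
- for each $M\ge1$, all paths that follow the straight path until time $4L_M$, perform an $M$-swerve, and then move with velocity $[1,0]^\top$.

A plan of the last kind has first coordinate at least $t-3L_M\ge t/4$ for $t\ge4L_M$. Since $L_M\to\infty$, only finitely many choices occur by any given time. Hence Lemma 4 applies.

All plans have gain at most $1000$, so Lemma 4(i) gives $G(1)\le1018$. The straight plan gives $\Delta(t)\ge t-9$. Thus $v_*=1$ and $D\le1018$. Also $D>0$, since $v_e>1$. The bounds in the pursuer's favor now follow from Theorems 1 and 2.

Fix any strategy. Composing it with the map in Lemma 4(ii) makes $\xi_p$ a nonanticipative function of the plan. The sign rules of Lemmas 2 and 3 can therefore be applied successively, and the resulting route satisfies $r\ge|X-\xi_p|-9$.

For (a), let $v_p=1+\varepsilon$ and take the largest $M$ with $\eta_M\ge2\varepsilon$. Then $M^2\sim1/(16\varepsilon)$. For small $\varepsilon$, Lemma 2 gives

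$$\rho^*(v_p)\ge980M^2-9\ge\frac{60}\varepsilon\ge\frac D{17\varepsilon}.$$

For (b), take $M=\lceil\sqrt{\rho+9}\,\rceil$. By Lemma 2, the evader escapes by time $5L_M=O(\rho^2)$.

For (c), inequality (6) gives $r(t)>\rho$ at $t=\rho/(1-v_p)-c\log\rho$ for all large $\rho$, if $c>0$ is small enough in terms of $v_p$. ∎

## 5 Illustrative Analysis

### 5.1 Specialization to the Empty Plane and a Disc Packing

If $F=\mathbb R^2$, then $v_*=v_e$ and $G(v_*)=0$. Theorem 1(a) and Lemma 1, with $D\downarrow0$, recover the game-of-kind solution of [1].

Next, let the obstacles be the open discs of the hexagonal packing, with radius $a\ge v_e/\omega_e$. Let the evader start at a contact point, heading along the common tangent. Two contact points of the same gap are at distance $a$, and a free path between them has length at least $\pi a/3$. Alternating left and right arcs along the discs attain this ratio with collinear chords. Hence $v_*=3v_e/\pi$, and a pursuer with $96\%$ of the evader's speed wins with a finite range.

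### 5.2 Periodic Road Networks

A *periodic road network* is a field whose routes are the infinite walks, from a given vertex, in a periodic directed graph whose edges are fixed drives. We require the quotient of this graph by the lattice to be finite and strongly connected. Such a field is uniformly connected.

Each cycle $\gamma$ of the quotient has a displacement vector $d_\gamma$ and a duration $t_\gamma$. Let $L$ be the total duration of the quotient's edges. In this class, the case $v_p=v_*$ can also be decided.

**Proposition 1.** In a periodic road network, $v_*=\max_\gamma|d_\gamma|/t_\gamma$, with the maximum taken over simple cycles. The critical range is finite if and only if $v_p\ge v_*$, and it is then at most $2v_eL$. For fixed $v_p<v_*$, we have $V(\rho,v_p)=\rho/(v_*-v_p)+O(1)$.

*Proof:* Let $\bar v$ be the maximum. Repeating a best cycle gives $v_*\ge\bar v$.

As the evader drives, erase simple cycles from its quotient walk when they close. The remainder repeats no edge, so its duration is at most $L$. Let $Y$ be the polygonal path from $\xi_e(0)$ that traverses the erased vectors $d_\gamma$ in order, each in time $t_\gamma$. It is $\bar v$-Lipschitz. At time $t$, it is known up to some time $\hat t\in[t-L,t]$, and $|Y(\hat t)-\xi_e(t)|\le v_eL$.

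Hence $\xi_p(t)=Y(\max\{t-L,0\})$ is a strategy of speed $\bar v$ with $r\le2v_eL$. Theorem 1(a) now gives $v_*=\bar v$ and the stated equivalence.

For $v_p<v_*$, shrink this path about its starting point by the factor $v_p/v_*$. Then $r(t)\le(v_*-v_p)t+2v_eL$. Theorem 2(c) gives the matching upper bound on $V$. ∎

### 5.3 Comparison with Announced Routes

Let $\rho_a(v_p)$ be the critical range when the pursuer may choose its path knowing the entire route.

**Proposition 2.** In any field, let $0\le v<v_p$ with $G(v)<\infty$, and let $N\ge4$ be an integer with $\cos(\pi/N)\ge v/v_p$. Then

$$\rho_a(v_p)\le\frac{G(v)}{\sin(\pi/N)}.$$

*Proof:* Put $\theta=\pi/N$ and $b=G(v)/(2\sin\theta)$. Fix a route and a step $h>0$, and let $d_i=\xi_e(ih)-\xi_e((i-1)h)$ for $i=1,\dots,n$. We seek $z_0,\dots,z_n$ with $|z_i|\le b$ and $|d_i-z_i+z_{i-1}|\le v_ph$. By the separation theorem, these exist provided that

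$$\sum_{i=1}^ne_i^\top d_i\le v_ph\sum_{i=1}^n|e_i|+b\sum_{i=0}^n|e_{i+1}-e_i|\tag{8}$$

for all $e_1,\dots,e_n\in\mathbb R^2$, where $e_0=e_{n+1}=0$.

Take $N$ equally spaced unit vectors $\nu_j$. Write $e=\sum_ja_j(e)\nu_j$ with nonnegative coefficients, using only the two vectors that bound the sector containing $e$. If $(x,y)$ are the coordinates of $e$ along and across the bisector, these coefficients are $\frac12(x/\cos\theta\pm y/\sin\theta)$. It follows that

$$\sum_ja_j(e)\le\frac{|e|}{\cos\theta},\qquad\sum_j|a_j(e)-a_j(e')|\le\frac{|e-e'|}{\sin\theta}.\tag{9}$$

For the second inequality, split the segment from $e$ to $e'$ at the sector boundaries.

A nonnegative sequence $(\alpha_i)$ with $\alpha_0=\alpha_{n+1}=0$ is a nonnegative combination of indicators of intervals, with total weight $\frac12\sum_i|\alpha_{i+1}-\alpha_i|$. Applying (3) to each interval gives

$$\sum_i\alpha_i\,\nu_j^\top d_i\le vh\sum_i\alpha_i+\frac{G(v)}2\sum_i|\alpha_{i+1}-\alpha_i|.$$

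Take $\alpha_i=a_j(e_i)$, sum over $j$, and use (9). This proves (8).

The points $\xi_e(ih)-z_i$ define a $v_p$-Lipschitz polygonal path. As $h\to0$ and $nh\to\infty$, a subsequence converges to a path within $b$ of the route at all times. Translating it to start at $\xi_e(0)$ increases this bound to at most $2b$. ∎

In the field of Theorem 3, with $v_p=(1+\varepsilon)v_*$ and $\varepsilon\downarrow0$, we therefore have

$$\rho_a(v_p)\le(1+o(1))\frac D{\sqrt{2\varepsilon}},\qquad\rho^*(v_p)\ge\frac D{17\varepsilon}.$$

Solving the pursuer's optimal-control problem against every individual route can thus underestimate the required range by an unbounded factor.

## 6 Conclusion

When obstacles restrict only the evader, its sustained speed replaces its top speed as the threshold for surveillance at finite range. If the gain at that speed is finite, the scalar equation (4) bounds the separation under pure pursuit. No strategy improves the resulting orders in every field, whether above, at or below the threshold. Open questions include the best constant in (5), the range law for teams, and whether the logarithmic term can occur in a fixed periodic field. Obstacles that also block the pursuer or its view are not covered here.

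## Appendix: Periodic Fields with Polygonal Obstacles

The construction in Theorem 3 uses lanes without clearance and does not produce a periodic field. Neither feature is needed for the range law, if the field may depend on the speed margin.

**Proposition 3.** There is an absolute constant $c>0$ with the following property. For all $v_e,\omega_e$ and for arbitrarily small $\varepsilon>0$, there are a periodic field with polygonal obstacles and streets of positive width, an initial pose, and speeds $v<v_p=(1+\varepsilon)v<v_e$, such that $0<G(v)<\infty$ and

$$\rho^*(v_p)\ge c\,\frac{v_pG(v)}{v_p-v}.$$

*Proof:* Fix a large integer $M$, and put $\eta=1/(100M^2)$. Choose units with $v_e=1+\eta$, and let $v=1$ and $v_p=1+\eta/2$. The turning radius will be chosen last, since a dilation of space and time then gives any prescribed radius.

Let $\mathcal N$ be the union of the segments from $(kM^2,jM)$ to $((k+1)M^2,(j+m)M)$, where $j,k,m\in\mathbb Z$, $|m|\le M$ and $m\equiv k\pmod 2$. Thus the streets in the $k$th vertical slab have slopes $m/M$, with the parity of $m$ alternating between slabs. Let $F_w$ be the closed $w$-neighborhood of $\mathcal N$ in the maximum norm.

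*Step 1: displacement in $\mathcal N$.* Consider a path in $\mathcal N$ of length $\ell$, with displacement $d>0$ in the unit direction $\nu$. Reversing it if necessary, assume that $\nu_x\ge0$.

The rightward street directions in even and odd slabs differ in angle by at least $1/(2M)$. For one parity, all of them therefore make an angle of at least $1/(4M)$ with $\nu$. Let $\psi(x)$ be continuous, with slope $\beta=1/(60M^2)$ in slabs of that parity and slope $-\beta$ in the others.

For a unit tangent $\mathbf t$, the quantity $\nu^\top\mathbf t+\psi'(x)\mathbf t_x$ is at most

$$1-\frac1{33M^2}+\beta,\qquad1-\frac\beta{\sqrt2},\qquad\frac1{\sqrt2}+\beta$$

for rightward motion in the two kinds of slab and for leftward motion, respectively. Each is at most $1-1/(85M^2)$. The oscillation of $\psi$ is $1/60$, so integration gives

$$d\le\Big(1-\frac1{85M^2}\Big)\ell+\frac1{60}.\tag{10}$$

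*Step 2: widening the streets.* Let $\gamma>0$. For small $w$, the following holds. If a path in $F_w$ has length $\ell\le1$, then any two points of $\mathcal N$ within $2w$ of its respective endpoints are joined in $\mathcal N$ by a path of length at most $\ell+\gamma$.

Otherwise, take counterexamples with $w\to0$ and translate them to start in one cell. A subsequence converges to a path in $\mathcal N$. Lower semicontinuity of length and continuity of the path metric of $\mathcal N$ then give a contradiction.

By subdivision, every path of length $\ell$ in $F_w$ yields a path in $\mathcal N$ of length at most $(1+\gamma)\ell+\gamma$, with each endpoint moved by at most $2w$. Since $(1+\eta)(1-1/(85M^2))<1$, inequality (10) gives $G(1)\le1$ for small $\gamma$ and $w$. Fix such a $w\le1/4$. Also $G(1)>0$, since $v_e>1$.

*Step 3: evasion.* Let a point $X$ move to the right from the origin at speed $1+\eta$. It uses slope $m_k/M$ in slab $k$, where $m_0=0$ and $m_{k+1}=m_k\pm1$. Let $n$ be the first index with $|m_n|=M$ or $n=M^2$. Let $z_k$ be $X-\xi_p$ on entry to slab $k$, and put

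$$e_k=[1,m_k/M]^\top,\qquad\kappa=\frac1{500},\qquad\Psi_k=e_k^\top z_k-\kappa m_k^2.$$

Across slab $k$,

$$e_k^\top(z_{k+1}-z_k)\ge M^2|e_k|^2\Big(1-\frac{v_p}{1+\eta}\Big)\ge2\kappa.$$

The mean of $\Psi_{k+1}$ over the two signs is $e_k^\top z_{k+1}-\kappa(m_k^2+1)$. The better sign therefore gives $\Psi_{k+1}\ge\Psi_k+\kappa$. Summing yields

$$\sqrt2\,|z_n|+|z_0|\ge\kappa(n+m_n^2)\ge\kappa M^2.$$

Thus $|X-\xi_p|\ge M^2/1500$ at some time.

The evader starts at $(-w,0)$, heading right, and follows the polygon of $X$ with its corners rounded. Take the turning radius to be $a=w/(2M^2+2)$. Each rounding begins at most $a$ before its corner, stays within $a$ of the polygon, and shortens the path by at most $a$. Hence the evader stays in $F_w$ and within distance $1$ of $X$, and it begins each turn after the corresponding sign has been chosen. Afterwards it continues along the streets, rounding corners in the same way.

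We conclude that $\rho^*(v_p)\ge M^2/1500-1$, whereas $v_pG(1)/(v_p-1)\le201M^2$. This proves the claim for all large $M$, with $\varepsilon=1/(200M^2)$. ∎
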